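# A Short Analysis of Marginal Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal AdaBoost, due to Rätsch and Warmuth, finds the maximum margin by a binary search in which every query is a run of a boosting algorithm. We give a short, self-contained proof of its convergence theorem, for the same algorithm and with the same constants. The proof rests on one inequality about runs that *miss* their target margin. It shows that the length $w$ of the search interval obeys $w_{\rm new}^2\le w^2/4+\varepsilon^2$, and it also gives the correctness of the search and the success of the final run. The argument closes a gap in the original derivation of the accuracy $4\varepsilon$, and it applies to arbitrary hypothesis classes.

## 1 Introduction

A boosting algorithm repeatedly hands a weighting of the training examples to a base learner and forms a convex combination of the hypotheses it receives. The best known example is AdaBoost [3]. Generalization bounds for such combinations improve with their margins [8], which has motivated algorithms that maximize the smallest margin. Breiman's Arc-GV [1] does so in the limit. Rätsch and Warmuth [4, 5] gave a finite bound: on $N$ examples, their *Marginal AdaBoost* comes within $4\varepsilon$ of the maximum margin after about $2\log(N)\log_2(2/\varepsilon)/\varepsilon^2$ calls to the base learner [4, Theorem 4]. The same authors later removed the binary search with a different algorithm, AdaBoost$^*_\nu$ [6]. Margin guarantees for other choices of the coefficients can be found in [2, 7, 10]. Those results do not cover Marginal AdaBoost, for which we know of no analysis besides that of its authors.

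The analysis in [4] has several layers. It quotes a bound on the fraction of examples with small margin, passes to relative entropies, and quotes a lower bound for these. This yields a test of the target margin with tolerance $\varepsilon$. The search is then unrolled into a weighted sum over all earlier lower endpoints. An index shift in this last step matters: once it is corrected, the argument gives accuracy $5\varepsilon$ (cf. Section 4).

We replace these layers by one inequality, proved from the weight update in two displayed lines, and a one-line recurrence. The tools are known. The product of the normalizers and its bound by convexity come from [3, 9], and their use for margins from [8]. Writing the progress of a step as an integral of $\tanh$ is due to Rudin, Schapire and Daubechies [7, (4.1) and (4.2)], whose calculation is the closest to ours. We estimate the integral as in the usual calculus proof of Pinsker's inequality. What appears to be new is to measure the integral from the lower end of the search interval, which leads to a recurrence for the *squared* length of that interval.

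Section 2 recalls the algorithms. Section 3 proves the inequality (cf. Lemma 1) and the theorem (cf. Theorem 3), without using any outside result. Section 4 compares the old and new recurrences, and Section 5 concludes.

## 2 Marginal Boosting

We are given a sample $S$ of $N\ge2$ examples $(\mathbf x_n,y_n)$ with $y_n\in\{-1,+1\}$, an accuracy $0<\varepsilon<1$, and a set $H$ of hypotheses with values in $[-1,1]$. A *combined hypothesis* $f$ is a finite convex combination of elements of $H$. Its *margin* is $\min_n y_nf(\mathbf x_n)$, and $\varrho^*$ denotes the supremum of all such margins. We write $\log$ for the natural logarithm, so that $\operatorname{artanh}x=\frac12\log\frac{1+x}{1-x}$.

The subroutine AdaBoost$_\varrho$ tries to reach a target margin $\varrho$.

---

**Algorithm 1** AdaBoost$_\varrho(S,T)$

1. **Initialize:** $d^1_n=1/N$ for all $n$.
2. **Do for** $t=1,\dots,T$:
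   - (a) Obtain $h_t\in H$ from the base learner. Its *edge* is $\hat\gamma_t=\sum_n d^t_ny_nh_t(\mathbf x_n)$.
   - (b) If $\hat\gamma_t=1$, go to step 4 with $f=h_t$. If $\hat\gamma_t\le\varrho$ or $\varrho\le-1$, go to step 4 with $f$ the normalized combination built so far ($f=h_1$ if $t=1$).
   - (c) Set $\alpha_t=\operatorname{artanh}\hat\gamma_t-\operatorname{artanh}\varrho$.
   - (d) Set $d^{t+1}_n=d^t_n\exp\{-\alpha_ty_nh_t(\mathbf x_n)\}/Z_t$, where $Z_t$ makes the weights sum to one.
3. Set $f=\sum_t\alpha_th_t/\sum_t\alpha_t$.
4. **Output:** $f$, its margin $\hat\varrho$, and the smallest edge $\hat\gamma$ seen in step 2a.

---

Marginal AdaBoost chooses the targets by bisection and then makes one last call.

---

**Algorithm 2** Marginal AdaBoost$(S,\varepsilon)$

1. **Initialize:** $[l_1,u_1]=[-1,1]$, $R=\lceil\log_2(1/\varepsilon)\rceil$, $T=\lceil2\log(N)/\varepsilon^2\rceil+1$.
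2. **Do for** $r=1,\dots,R$:
   - (a) Set $\varrho_r=(l_r+u_r)/2$ and $[f_r,\hat\varrho_r,\hat\gamma_r]=\mathrm{AdaBoost}_{\varrho_r}(S,T)$.
   - (b) Set $l_{r+1}=\max(\hat\varrho_r,l_r)$ and $u_{r+1}=\min(\hat\gamma_r,u_r)$.
   - (c) If $\hat\varrho_r<\varrho_r$, replace $u_{r+1}$ by $\min(u_{r+1},\varrho_r+\varepsilon)$.
   - (d) **Break if** $u_{r+1}-l_{r+1}\le3\varepsilon$.
3. **Output:** the hypothesis of $\mathrm{AdaBoost}_{l-\varepsilon}(S,\lceil2\log(N)/\varepsilon^2\rceil)$, where $[l,u]$ is the last interval.

---

These are the algorithms of [4]. We have corrected two misprints in its pseudocode to agree with its text: $\hat\varrho$ is a minimum over the examples, and $\varrho_r$ is the midpoint of the current interval. We have also rounded up the last iteration count and spelled out what Algorithm 1 returns when $\alpha_t$ would not be a positive real number.

## 3 Detailed Analysis

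### 3.1 Edges and margins

As in [4], the only assumption on the base learner is that every edge it achieves is at least $\varrho^*$. No margin exceeds $\varrho^*$, by definition. Hence every call of Algorithm 1 encloses the maximum margin:

$$\hat\varrho\le\varrho^*\le\hat\gamma.\tag{1}$$

### 3.2 An inequality for AdaBoost$_\varrho$

If a call misses its target, the enclosure (1) may extend to both sides of the target. The following lemma limits how far.

**Lemma 1.** *Let $T\ge2\log(N)/\varepsilon^2$, and suppose that the output of AdaBoost$_\varrho(S,T)$ satisfies $\hat\varrho\le l<\varrho<u\le\hat\gamma$. Then*

$$(u-l)^2\le(\varrho-l)^2+\varepsilon^2.$$

*Proof.* We have $-1\le\hat\varrho<\varrho<\hat\gamma\le1$, so the run did not stop in step 2b. (As all weights are positive, an edge of $1$ would give $\hat\varrho=1$.) Write $\varrho=\tanh b$ and $\hat\gamma_t=\tanh c_t$, so that $\alpha_t=c_t-b>0$. By convexity, $e^{-\alpha z}\le\cosh\alpha-z\sinh\alpha$ for $|z|\le1$. Averaging with the weights $d^t_n$ gives

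$$Z_t\le\cosh\alpha_t-\tanh c_t\,\sinh\alpha_t=\frac{\cosh b}{\cosh c_t}=\exp\Big\{-\int_b^{c_t}\tanh s\,ds\Big\}.\tag{2}$$

An example of smallest margin has final weight $\exp\{-\hat\varrho\sum_t\alpha_t\}/(N\prod_tZ_t)$, and this weight is at most one. Take logarithms, apply (2), and substitute $x=\tanh s$:

$$\log N\ge\sum_{t=1}^T\int_b^{c_t}(\tanh s-\hat\varrho)\,ds=\sum_{t=1}^T\int_\varrho^{\hat\gamma_t}\frac{x-\hat\varrho}{1-x^2}\,dx\ge T\int_\varrho^u(x-l)\,dx.\tag{3}$$

The last step uses $x-\hat\varrho\ge x-l>0$ and $\hat\gamma_t\ge u$. The right-hand side equals $\frac T2\big((u-l)^2-(\varrho-l)^2\big)$, and the left-hand side is at most $\frac T2\varepsilon^2$. □

**Corollary 2** (cf. [4, Corollary 3]). *Let $T\ge2\log(N)/\varepsilon^2$. If $\hat\gamma\ge\varrho+\varepsilon$, then $\hat\varrho\ge\varrho$.*

*Proof.* Otherwise $a=\varrho-\hat\varrho>0$, and Lemma 1 with $l=\hat\varrho$ and $u=\varrho+\varepsilon$ gives $(a+\varepsilon)^2\le a^2+\varepsilon^2$, which is false. □

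### 3.3 Convergence of Marginal AdaBoost

**Theorem 3** ([4, Theorem 4]). *Suppose that all edges achieved by the base learner are at least $\varrho^*$. Then Algorithm 2 outputs a combination of at most $\lceil\frac{2\log N}{\varepsilon^2}+1\rceil$ base hypotheses whose margin is at least $\varrho^*-4\varepsilon$. It calls the base learner at most $\lceil\frac{2\log N}{\varepsilon^2}+1\rceil\lceil\log_2(1/\varepsilon)+1\rceil$ times.*

*Proof.* By Corollary 2, $\hat\varrho_r<\varrho_r$ implies $\hat\gamma_r<\varrho_r+\varepsilon$, so step 2c never changes anything. Each round therefore just intersects the interval with $[\hat\varrho_r,\hat\gamma_r]$. By (1), all intervals contain $\varrho^*$.

Their lengths $w_r=u_r-l_r$ satisfy

$$w_{r+1}^2\le w_r^2/4+\varepsilon^2.\tag{4}$$

Indeed, if $l_{r+1}<\varrho_r<u_{r+1}$, this follows from Lemma 1, because $\varrho_r-l_{r+1}\le w_r/2$. Otherwise the new interval lies in one half of the old one.

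If all $R$ rounds are executed, then (4), $w_1=2$ and $2^{-R}\le\varepsilon$ give

$$w_{R+1}^2\le4\cdot4^{-R}+\tfrac43\varepsilon^2<(3\varepsilon)^2.$$

So however the loop ends, the last interval has length at most $3\varepsilon$, and $l\le\varrho^*\le l+3\varepsilon$. The final call has target $l-\varepsilon$ and edges at least $l$. By Corollary 2, its margin is at least $l-\varepsilon\ge\varrho^*-4\varepsilon$.

Algorithm 1 is run at most $R+1$ times, with at most $T$ calls to the base learner each, and only the last run contributes to the output. □

### 3.4 Infinite hypothesis spaces and varying targets

The set $H$ entered the proof only through the range $[-1,1]$ and through (1). Theorem 3 therefore holds for infinite $H$, with no need for compactness or a min-max theorem.

The calculation (2)–(3) also allows the target to change between iterations, with $b$ replaced by $b_t=\operatorname{artanh}\varrho_t$. This recovers the guarantee for AdaBoost$^*_\nu$ [6], which uses $\varrho_t=\min_{s\le t}\hat\gamma_s-\nu$ with $\nu>0$ and reaches margin $\varrho^*-\nu$ once $T\ge2\log(N)/\nu^2$. Here $\varrho^*-\nu\le\varrho_t\le\hat\gamma_t-\nu$. The guarantee is trivial if some $\hat\gamma_t=1$ or some $\varrho_t\le-1$. Otherwise, a margin $\hat\varrho<\varrho^*-\nu$ would give the contradiction

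$$\log N\ge\sum_{t=1}^T\int_{\varrho_t}^{\hat\gamma_t}\frac{x-\hat\varrho}{1-x^2}\,dx>\frac{T\nu^2}{2}.$$

## 4 Numerical Illustration

One might try to shorten the proof in [4] by merely tidying its analysis of the search. That analysis uses a failed call only to move the upper endpoint down to $\varrho_r+\varepsilon$, which amounts to

$$w_{r+1}\le w_r/2+\varepsilon.\tag{5}$$

This is too weak for Theorem 3. For $\varepsilon=2^{-R}$, iterating (5) from $w_1=2$ gives only $w_{R+1}\le4\varepsilon-2\varepsilon^2$, and hence a final accuracy of almost $5\varepsilon$. The sharper estimate $w_r\le2^{-r+1}+2\varepsilon$ stated in [4] is off by one index: at $r=1$ it reads $2\le1+2\varepsilon$. Table 1 shows both recurrences in a small case.

| | $w_1/\varepsilon$ | $w_2/\varepsilon$ | $w_3/\varepsilon$ | $w_4/\varepsilon$ |
|---|---|---|---|---|
| bound from (5) | 16 | 9 | 5.5 | 3.75 |
| bound from (4) | 16 | 8.07 | 4.16 | 2.31 |

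**Table 1** Upper bounds on the interval length for $\varepsilon=1/8$ and $R=3$. The last step of the proof needs $w_4/\varepsilon\le3$.

Under (5), every round may lose $\varepsilon$ against exact bisection. Under (4), round $r$ loses at most $\varepsilon^2/w_r$, which is negligible while the interval is long.

## 5 Conclusion

We derived the convergence theorem for Marginal AdaBoost from a single inequality, which expresses that the weight of the worst example is at most one. The proof needs no bound on the margin distribution, no relative entropies and no record of earlier endpoints. Because the errors of the search add in squares, it also confirms the accuracy $4\varepsilon$ stated by Rätsch and Warmuth, with their number of calls to the base learner.
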